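# Codimension of the Gaps between the Solvability Sets of Linear Vector Semi-Infinite Optimization Problems

Claude

*Autonomous unpublished manuscript*

A linear vector semi-infinite problem may have a weakly minimal point but no minimal one, or a minimal point but no properly minimal one. For each of these two defects we find the least number of parameters with which it occurs stably in a family of problems. We treat continuous data on any compact Hausdorff index space, and $C^\kappa$ data (little Hölder data for fractional $\kappa$) on closed manifolds and on cubes. Below $C^2$, the second defect can be removed from every compact family. From $C^2$ on, with at least three variables and two objectives, both numbers are finite. On a closed $d$-manifold they depend on the position of the number of variables relative to the multiples of $d+1$.

## 0. Introduction

Todorov [1] proved that the problems having properly minimal, minimal and weakly minimal points form three sets which differ only in a nowhere dense set, provided there are at least as many indices as variables. A single problem can therefore be moved out of the gaps between these sets. For a problem depending on parameters this says nothing, since even a curve may be forced to cross a nowhere dense set. We ask: *how many parameters does it take to tell the three sets apart?*

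We keep the notation of [1]. Fix a nonempty compact Hausdorff space $T$ and integers $N\ge1$, $l\ge2$. The Banach space $\theta$, with the uniform norm, consists of the triples $\sigma=(B,b,P)$, where $B:T\to R^N$ and $b:T\to R$ are continuous and $Px=(\langle p_1,x\rangle,\dots,\langle p_l,x\rangle)$. Put

$$Z(\sigma)=\{x:\langle B,x\rangle\le b\text{ on }T\},\qquad K(\sigma)=\{q:\langle B,q\rangle\le0\text{ on }T\}.$$

**0.1. Definition.** A point $x\in Z(\sigma)$ is *weakly minimal* if no $y\in Z(\sigma)$ has $Py<Px$ in every coordinate. It is *minimal* if no $y\in Z(\sigma)$ has $Py\le Px$ and $Py\ne Px$. *Proper* minimality is that of Geoffrion [2]; we use it only through Theorem 1.1. The sets of triples having such points are $LW\supset LM\supset LP$, respectively.

Suppose $T$ is a closed smooth manifold of dimension $d\ge1$, or the cube $[0,1]^d$. For $0\le\kappa<\infty$, let $\theta^\kappa$ be the completion of the smooth triples in the $C^\kappa$ norm. This is the usual $C^\kappa$ space for integer $\kappa$, and the little Hölder space otherwise. Let $\theta^\infty$ be the Fréchet space of smooth triples. For every $T$ we put $\theta^0=\theta$.

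**0.2. Definition.** A *$k$-family* is a continuous map $[-1,1]^k\to\theta^\kappa$. The *codimension* of $A\subset\theta^\kappa$ is the least $k\ge0$ for which there is a $k$-family such that all uniformly close $k$-families meet $A$. If there is no such $k$, the codimension is $\infty$.

This way of measuring smallness comes from infinite-dimensional topology (see [3]). Our aim is to compute

$$c_W=\operatorname{codim}(LW\setminus LM),\qquad c_M=\operatorname{codim}(LM\setminus LP).$$

Write $s_+=\max\{s,0\}$ and

$$D=d+1,\qquad \delta_j^-=(N-l+1-jD)_+,\qquad \delta_j^+=(jD-N+1)_+ .$$

Theorems 3.3, 4.2 and 4.3 give the following values. The last column assumes $N\ge3$, since $LM=LP$ for $N\le2$.

| $T$ | data | $c_W$ | $c_M$ |
|---|---|---|---|
| any, with $m\le\infty$ isolated points | $\kappa=0$ | $\max\{1,N+2-l-m\}$ | $\infty$ |
| closed manifold | $\kappa<2$ | $\max\{1,N+2-l\}$ | $\infty$ |
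| closed manifold | $\kappa\ge2$ | $1+\min_{j\ge0}(\delta_j^-+\delta_j^+)$ | $2+(l-N+1)_++\min_{j\ge1}(2\delta_j^-+\delta_j^+)$ |
| cube | $\kappa<1$ | $\max\{1,N+2-l\}$ | $\infty$ |
| cube | $1\le\kappa<2$ | $\max\{1,N+2-l-2^d\}$ | $\infty$ |
| cube | $\kappa\ge2$ | $1$ | $2+(l-N+1)_+$ |

For instance, take smooth data on the circle, two objectives and $N\ge3$. Then $(c_W,c_M)=(1,2)$ for odd $N$ and $(c_W,c_M)=(2,3)$ for even $N$. With $C^1$ data the pair becomes $(N,\infty)$.

For $|T|>N$, the two outer gaps in Todorov's chain $\operatorname{int}LP\subset LP\subset LM\subset LW\subset\overline{\operatorname{int}LP}$ have codimension one (Proposition 2.3).

The closest earlier results are Todorov's theorem, which gives $c_W,c_M\ge1$ in $\theta$ when $|T|\ge N$, and Isermann's theorem [4], which gives $LM=LP$ for finite $T$. We know of no sharper estimates. For one objective, the interior and boundary of the solvable set are studied in [5, 6, 7]. Jiang and Sturmfels [8], building on work of Pataki, treat a related degeneracy: the projections under which the semidefinite cone has a nonclosed image have a hypersurface as their Zariski closure.

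Two of our tools have earlier models. Counting conditions on jets is the usual method for generic smooth semi-infinite programs (see [9]). Lemma 3.2 is a version, for families of maps, of the generic smoothness of convex bodies and convex hulls due to Klee [10] and Wieacker [11].

## 1. Conditions for lying in a gap

In this section we attach a finite system of equations to every problem in $LW\setminus LP$. We start from two known facts.

**1.1. Theorem** ([2], [1, Theorem 1.2]; [4]). *A point of $Z(\sigma)$ is weakly (properly) minimal if and only if it minimizes $\sum\alpha_i\langle p_i,\cdot\rangle$ on $Z(\sigma)$ for some nonzero $\alpha\ge0$ (for some $\alpha$ with all $\alpha_i>0$). On a polyhedron, every minimal point is properly minimal.*

By convexity, minimality and the minimization of a linear function are local properties. Hence a minimal point near which $Z(\sigma)$ coincides with a polyhedron is properly minimal.

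**1.2. Lemma.** *If $Z(\sigma)\neq\emptyset$ and no unit vector $q\in K(\sigma)$ satisfies $Pq\le0$, then $\sigma\in LP$.*

Proof. Put $\tilde p_i=p_i+\rho(p_1+\dots+p_l)$. For small $\rho>0$, the function $\max_i\langle\tilde p_i,\cdot\rangle$ is positive on the compact set of unit vectors of $K(\sigma)$. Its sublevel sets in $Z(\sigma)$ are then compact, so it has a minimizer. This point is weakly minimal for the objectives $\tilde p_i$. By Theorem 1.1 it minimizes a combination of the $p_i$ with positive coefficients. ∎

**1.3. Proposition.** *Let $\sigma\in LW\setminus LP$. There exist a weakly minimal point $x$, a unit vector $q$ with $Pq\le0$, a set $I$ of $r\le l-1$ objectives, distinct points $t_1,\dots,t_j\in T$ with $1\le r+j\le N$, and positive numbers $\alpha_i,\lambda_\nu$ such that*

$$\sum_{i\in I}\alpha_ip_i+\sum_{\nu=1}^j\lambda_\nu B(t_\nu)=0,\tag{1}$$

*and such that, with $g=b-\langle B,x\rangle$ and $h=-\langle B,q\rangle$,*

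$$0\le h\le g\text{ on }T,\qquad g(t_\nu)=0\ \ (\nu\le j),\qquad\langle p_i,q\rangle=0\ \ (i\in I).\tag{2}$$

*If $\sigma\in LM\setminus LP$, one can require in addition that $x$ is minimal, $Pq=0$, $r+j\le N-1$, and $g$ has a zero.*

Proof. Lemma 1.2 gives a unit vector $q\in K(\sigma)$ with $Pq\le0$. Take a weakly minimal point $x_0$ and put $x=x_0+q$. Then $x$ is weakly minimal and $0\le h\le g$.

The convex hull of the compact set $\{p_1,\dots,p_l\}\cup B(g^{-1}(0))$ contains $0$. Otherwise some $u$ would have negative scalar product with all its members, and for small $\varepsilon>0$ the point $x+\varepsilon u$ would be feasible and better in every objective. A representation of $0$ with the fewest terms gives (1). Its $r+j$ vectors are affinely independent, so they span a space of dimension $r+j-1$.

Multiplying (1) by $q$ shows that all these vectors lie in $q^\perp$. This proves (2) and $r+j\le N$. For $y\in Z(\sigma)$ we have

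$$\sum_{i\in I}\alpha_i\langle p_i,y-x\rangle=\sum_\nu\lambda_\nu\bigl(b(t_\nu)-\langle B(t_\nu),y\rangle\bigr)\ge0.\tag{3}$$

Thus $r=l$ would give $\sigma\in LP$.

If $\sigma\in LM$, choose $x_0$ minimal. Then $Pq=0$ and $x$ is minimal. Suppose $r+j=N$. The vectors in (1) then span $q^\perp$, so $-(p_1+\dots+p_l)$ is a linear combination of them. Adding a large multiple of (1) gives a relation of the form (1) that contains every objective, which we have just excluded. Finally, if $g$ had no zero, $x$ would be interior to $Z(\sigma)$ and hence properly minimal. ∎

**1.4. Proposition.** *The gap $LM\setminus LP$ is nonempty if and only if $T$ is infinite and $N\ge3$.*

Proof. For finite $T$, use Theorem 1.1. Let $N\le2$ and $\sigma\in LM\setminus LP$. Since $Pq=0$, we can write $p_i=c_ip$. If the $c_i$ all vanish or take both signs, some positive combination of the $p_i$ is zero. Otherwise every minimal point minimizes $\langle\sum p_i,\cdot\rangle$. In both cases $\sigma\in LP$, a contradiction.

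For the converse we use the classical nonclosed projection of the semidefinite cone [8, Example 1]. Take nonzero functions $\psi_n\ge0$ with disjoint supports, an enumeration $(s_n)$ of the rationals, and

$$B=-\sum_n\varepsilon_n\psi_n\cdot(1,2s_n,s_n^2,0,\dots,0),\qquad b=0.$$

Here the $\varepsilon_n>0$ decrease fast enough for convergence in the space of data. Then $Z(\sigma)=\{x:x_1,x_3\ge0,\ x_2^2\le x_1x_3\}$. For $p_1=e_1$ and $p_2=\dots=p_l=e_2$, the origin is minimal. Every positive combination of the objectives is unbounded below on the ray through $(\varepsilon^2,-\varepsilon,1,0,\dots,0)$, if $\varepsilon>0$ is small enough. ∎

Lower bounds for codimensions will come from the following count. In a finite-dimensional space $V$, consider a homogeneous linear system of constant rank $e$ which depends smoothly on a point of a $p$-dimensional manifold. Call $e-p$ its *excess*. A subset of $V$ is *$c$-thin* if it is covered by the solutions, for all parameter values, of countably many systems of excess at least $c$.

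**1.5. Lemma.** *If $A\subset V$ is $c$-thin, $k<c$, and $\varphi:[-1,1]^k\to V$ is smooth, then $\varphi+\tau$ misses $A$ for almost every $\tau\in V$.*

Proof. For one system, the pairs (parameter, solution $v$) form a manifold of dimension $p+\dim V-e$. The exceptional vectors $\tau=v-\varphi(z)$ lie in a smooth image of a manifold of dimension $k+p+\dim V-e<\dim V$. ∎

## 2. Families which cannot avoid the gaps

We now construct families that meet a gap stably. A *contact system* consists of distinct points $t_1,\dots,t_j$, small open coordinate discs $T_\nu\ni t_\nu$ of dimensions $d_\nu\ge0$, and a function $h_0\ge0$ vanishing exactly at the $t_\nu$. It must be of one of the four kinds below, where $t^\mu$ denotes the coordinates of $t$.

(a) The $t_\nu$ are isolated, $d_\nu=0$, and $h_0=1$ off these points. The case $j=0$ is allowed in every $\theta^\kappa$.

(b) $T$ is a cube, $\kappa\ge1$, the $t_\nu$ are vertices, $d_\nu=0$, and $h_0(t)=\prod_\nu\|t-t_\nu\|_1$.

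(c) $T$ is a closed manifold, $\kappa\ge2$, $d_\nu=d$, and $h_0$ is smooth with nondegenerate zeros.

(d) $T$ is a cube and $\kappa\ge2$. The points are $(c_\nu,0,\dots,0)$ with $0<c_\nu<1$, and the discs are intervals of this edge. The vertex $0$ may be added, with $d_\nu=0$. We put $h_0=(t^1)^e\prod(t^1-c_\nu)^2+\sum_{\mu\ge2}t^\mu$, where $e=1$ if the vertex is added and $e=0$ otherwise.

The *weight* of the system is $J=\sum(d_\nu+1)$. A function is *flat* at $s\in T_\nu$ if it vanishes at $s$ together with its first derivatives along $T_\nu$.

**2.1. Lemma.** *Let $h$ be close enough to $h_0$ in $C^\kappa$, and let $s_\nu\in T_\nu$ be close enough to $t_\nu$. If $h$ and $g\in C^\kappa$ are flat at all $s_\nu$, then $h>0$ off the $s_\nu$, and $g+\rho h\ge0$ for large $\rho$.*

Proof. Outside fixed small neighbourhoods of the $t_\nu$, the function $h$ has a positive lower bound. This settles kind (a). Inside these neighbourhoods, Taylor's formula gives $h\ge c\Delta$ and $|g|\le C\Delta$ with $c>0$. At a vertex, $\Delta$ is the distance to that vertex. In kind (c), $\Delta=|t-s_\nu|^2$. At an edge point, $\Delta=(t^1-s_\nu^1)^2+\sum_{\mu\ge2}t^\mu$. ∎

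**2.2. Proposition.** *Suppose there is a contact system with $j$ points and weight $J$. Let $1\le r\le l-1$ and $n=\min\{N-1,\,r-1+J\}$.*

1) *If $r+j\le N$, then $c_W\le N-n+(J-N+1)_+$.*

2) *If $r+j\le n$, then $c_M\le(l-r+1)(N-n)+(J-N+1)_+$.*

Proof. For a triple $\sigma$ and points $s_\nu\in T_\nu$, let $L$ be the list of $J+r-1$ vectors formed by the $B(s_\nu)$, the first partial derivatives of $B$ along $T_\nu$ at $s_\nu$, and $p_2,\dots,p_r$.

*The base problem $\sigma_0$.* Let $E=\operatorname{span}\{e_1,\dots,e_n\}$. Put $b=0$ and $B=B_E-h_0e_N$, where $B_E:T\to E$ is continuous, and smooth on a manifold or cube. Choose $B_E$ and $p_2,\dots,p_r\in E$ so that, at $s_\nu=t_\nu$, any $n$ members of $L$ form a basis of $E$. Since $r+j-1\le n$, the vectors $p_2,\dots,p_r,B(t_1),\dots,B(t_j)$ are independent. Let $p_1$ be minus their sum.

In case 1), put $p_i=-e_N$ for $i>r$. In case 2), there is a unit vector $u\in E$ orthogonal to the $r+j-1$ vectors just named, and we put $p_i=-u$ for $i>r$. Let $E_0$ be the span of the first $J$ members of $L$ at this base point. Its dimension is $\min\{n,J\}$.

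*The equations.* The unknowns are $s_\nu\in T_\nu$, $q\in e_N+E$, $x\in E_0$, and numbers $\alpha_2,\dots,\alpha_r,\lambda_1,\dots,\lambda_j$. With $\alpha_1=1$, we require

$$\langle v,q\rangle=0\quad\text{for all }v\in L,\tag{4}$$

$$\sum_{i\le r}\alpha_ip_i+\sum_\nu\lambda_\nu B(s_\nu)=0,\tag{5}$$

$$b-\langle B,x\rangle\ \text{ is flat at every }s_\nu.\tag{6}$$

In case 2) we add $(l-r)n$ unknown coefficients and the $(l-r)N$ equations

$$p_i\ \text{ is a linear combination of the first }n\text{ members of }L\quad(i>r).\tag{7}$$

Write the whole system as $G(\sigma,w)=0$. At $\sigma_0$ it has a solution $w_0$ with $s_\nu=t_\nu$, $q=e_N$, $x=0$ and $\alpha_i=\lambda_\nu=1$. In (4)–(6) there are $2J+r-1+N$ equations and $J+r-1+n+\min\{n,J\}$ unknowns. Since $(J-n)_+=(J-N+1)_+$, in both cases the equations outnumber the unknowns by the claimed bound. Call this bound $k$.

*Solutions near $(\sigma_0,w_0)$ give problems in the gap.* Apply Lemma 2.1 to $h=-\langle B,q\rangle$ and $g=b-\langle B,x\rangle$. It shows that $q\in K(\sigma)$ and that $\bar x=x+\rho q$ is feasible for large $\rho$. All $s_\nu$ are active at $\bar x$. By (5), identity (3) holds at $\bar x$, so $\sigma\in LW$. Equations (4) and (5) give $\langle p_i,q\rangle=0$ for $i\le r$. In case 1) we have $\langle p_i,q\rangle<0$ for $i>r$, and hence $\sigma\notin LM$.

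In case 2), equation (7) gives $Pq=0$. Let $y$ be feasible with $Py\le P\bar x$. Then every term in (3) vanishes. The nonnegative function $b-\langle B,y\rangle$ is thus zero, and therefore flat, at each $s_\nu$. Consequently $y-\bar x$ is orthogonal to $L$, and by (5) and (7) to all objectives. So $\bar x$ is minimal.

To see that $\sigma\notin LP$, choose $u'$ near $u$ and orthogonal to $p_2,\dots,p_r$ and the $B(s_\nu)$. By (5) it is also orthogonal to $p_1$. Choose $v$ with $\langle B(s_\nu),v\rangle=-1$ for all $\nu$. Let $p$ be any combination of all the objectives with positive coefficients. Then $\langle p,u'+\varepsilon v\rangle<0$ for small $\varepsilon>0$. The function $\langle B,u'+\varepsilon v\rangle$ is negative near the $s_\nu$, so $u'+\varepsilon v+\rho q\in K(\sigma)$ for large $\rho$. As $\langle p,q\rangle=0$, the function $\langle p,\cdot\rangle$ is unbounded below on $Z(\sigma)$.

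*Stability.* The derivative of $G$ in $\sigma$ at $(\sigma_0,w_0)$ is onto, even on smooth variations. Indeed, we can adjust (4) through the members of $L$, then (5) through $p_1$, (6) through $b$, and (7) through the remaining $p_i$.

The derivative in $w$ is injective. Let $A_\nu$ be the differential of $B|_{T_\nu}$ at $t_\nu$, and let $H_\nu$ be the positive definite Hessian of $h_0|_{T_\nu}$ there. For a vector in the kernel, (4) and (5) give

$$\langle B(t_\nu),\dot q\rangle=0,\qquad\langle p_i,\dot q\rangle=0\ \ (2\le i\le r),\qquad A_\nu^{\top}\dot q=H_\nu\dot s_\nu,$$

$$\sum_{i=2}^r\dot\alpha_ip_i+\sum_\nu\dot\lambda_\nu B(t_\nu)+\sum_\nu A_\nu\dot s_\nu=0.$$

Multiplying the last equation by $\dot q$ yields $\sum\langle H_\nu\dot s_\nu,\dot s_\nu\rangle=0$, so all $\dot s_\nu=0$. Then $\dot q\in E$ is orthogonal to $L$, so $\dot q=0$. Linear independence gives $\dot\alpha=0$ and $\dot\lambda=0$. By (6), $\dot x\in E_0$ is orthogonal to $E_0$, so $\dot x=0$. The coefficients in (7) are coordinates in a basis, so their variations vanish too.

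Hence there is an affine $k$-family $\varphi_0$ with $\varphi_0(0)=\sigma_0$ such that $(z,w)\mapsto G(\varphi_0(z),w)$ is a local diffeomorphism at $(0,w_0)$. Fix a small closed ball around this point. If $\varphi$ is close to $\varphi_0$, then $G(\varphi(z),w)$ is uniformly close to this diffeomorphism on the ball. By Brouwer's theorem it has a zero there, so $\varphi$ meets the gap. ∎

The two outer gaps need only one parameter.

**2.3. Proposition.** *If $|T|>N$, then $LP\setminus\operatorname{int}LP$ and $\overline{\operatorname{int}LP}\setminus LW$ have codimension one.*

Proof. Both sets have empty interior. Let $U$ be the open set of triples with no unit $q\in K(\sigma)$ such that $Pq\le0$. By Lemma 1.2, feasible members of $U$ lie in $LP$, and strictly feasible ones lie in $\operatorname{int}LP$.

Take distinct points $t_0,\dots,t_N$. Choose $B':T\to e_N^\perp$ so that $B'(t_0)=0$ and the vectors $B'(t_1),\dots,B'(t_N)$ span $e_N^\perp$ and have sum zero. Choose $\psi\ge0$ equal to $1$ at $t_0$ and to $0$ at the other $t_\nu$. Put $B_z=B'+(z-\psi)e_N$, and let all $p_i=e_N$. Consider the two paths

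$$(B_{1/2},\,-2z,\,P),\qquad(B_z,\,-1,\,P),\qquad -\tfrac12\le z\le\tfrac12 .$$

Both lie in $U$ and start at a strictly feasible problem. Their common end is stably infeasible, since the values of $B_{1/2}$ positively span $R^N$. So every nearby path contains a boundary point of $\operatorname{int}LP$.

Near the first path the feasible sets are uniformly bounded. The boundary point is therefore feasible and lies in $LP$. Near the second path $b<0$, so doubling a feasible point makes it strictly feasible. There the boundary point must be infeasible. ∎

## 3. Relations between the solvability sets for rough data

In this section we assume one of the following situations, and we put $m=|T_0|$.

(R1) $T$ is arbitrary, $\kappa=0$, and $T_0$ is the set of isolated points.

(R2) $T$ is a closed manifold and $\kappa<2$, or $T$ is a cube and $\kappa<1$. Here $T_0=\emptyset$.

(R3) $T$ is a cube, $1\le\kappa<2$, and $T_0$ is the set of vertices.

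Let $X$ be the Banach space of constraint maps $a=(-B,b):T\to R^{N+1}$. Write $a_y=\langle a,y\rangle$.

**3.1. Definition.** A map $a\in X$ is *plain* if no point of $T\setminus T_0$ minimizes $a_y$ for two different unit vectors $y$. In (R3) we also require that whenever a vertex minimizes $a_y$ with $|y|=1$, all inward edge derivatives of $a_y$ at that vertex are positive.

**3.2. Lemma.** *For every compact $S\subset X$, there is a residual set of $\tau\in X$ such that all maps in $S+\tau$ are plain.*

Proof. The maps that are not plain are covered by countably many closed sets $F$ of two types.

In the first type, some point of a compact set $Q$ minimizes $a_y$ for two unit vectors at distance at least $\delta>0$. In (R1) we take $Q=T\setminus T_0$. In (R2), $Q$ is a closed coordinate ball of the manifold, or the whole cube. In (R3), $Q$ is a slab $\{1/n\le t^\mu\le1-1/n\}$.

The second type occurs only in (R3). Here a given vertex minimizes some $a_y$ with $|y|=1$, and $\partial a_y/\partial t^\mu$ vanishes there for a given $\mu$.

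For each $F$, the set $\{\tau:(S+\tau)\cap F=\emptyset\}$ is open. Since $S$ may be replaced by a translate, it suffices to find arbitrarily small elements of this set.

Fix $0<\eta<1/2$, with $4\sqrt\eta<\delta$ for the first type. Fix a finite set $Y$ of unit vectors such that every unit $y$ satisfies $\langle z,y\rangle\le-1+\eta$ for some $z\in Y$. For the first type we construct $\tau=\beta\gamma$, with $\beta>0$ and $|\gamma|\le1$, such that for $a\in S$ and $|y|=1$

$$t\in Q\text{ minimizes }(a+\tau)_y\quad\Longrightarrow\quad\langle\gamma(t),y\rangle\le-1+2\eta.\tag{8}$$

This is enough. It gives $|y+\gamma(t)|^2\le4\eta$, so any two such vectors $y$ are at distance less than $\delta$.

In (R1), take any $\beta>0$. By equicontinuity, cover $Q$ by finitely many open neighbourhoods of its points on which every $a\in S$ oscillates by less than $\beta\eta$. Each neighbourhood is infinite, so we can choose in them pairwise disjoint sets of $|Y|$ points. Let $\gamma$ be a continuous map into the unit ball that sends each of these sets onto $Y$. Comparing $t$ with a point of its neighbourhood where $\gamma=z$ gives (8).

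In the other cases, take a smooth $1$-periodic curve $\Gamma$ in the unit ball that passes through $Y$ and vanishes near $0$. For a large integer $\omega$, put

$$\gamma(t)=\chi(t)\Gamma(\omega t^\mu),\qquad\beta=\varepsilon\omega^{-\kappa},$$

with $\mu=1$ in (R2). On a cube, $\chi=1$. On a manifold, $\chi$ is a cutoff supported in the chart and equal to $1$ near $Q$. Then $\|\tau\|\le C\varepsilon$, with $C$ independent of $\omega$.

Given $t$ and $z\in Y$, choose $u\in[0,1)$ with $\Gamma(\omega t^\mu+u)=z$. Put $t'=t+u\omega^{-1}e_\mu$ and $t''=t'-\omega^{-1}e_\mu$. Whenever the points involved lie in $T$, the following expressions are $o(\omega^{-\kappa})$, uniformly in $a\in S$, $t$ and $u$, where $s$ is $t'$ or $t''$:

$$\begin{aligned}&(1-u)a(t')+ua(t'')-a(t)&&(\kappa<2),\\&a(s)-a(t)&&(\kappa<1),\\&a(s)-a(t)-da(t)(s-t)&&(1\le\kappa<2).\end{aligned}$$

Indeed, each is bounded by $C\|a\|\omega^{-\kappa}$ and is $o(\omega^{-\kappa})$ for smooth $a$. Smooth maps are dense and $S$ is compact. So for large $\omega$ the expressions have norm below $\beta\eta$.

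On a coordinate ball or a slab, $\gamma(t')=\gamma(t'')=z$. Comparing the value at $t$ with the weighted mean of the values at $t'$ and $t''$ gives (8) by the first estimate. On a cube with $\kappa<1$, one of $t',t''$ lies in $T$, and the second estimate gives (8).

For the second type, $\tau$ and $d\tau$ vanish at the vertex $t$. If $a+\tau\in F$, let $s$ be the one of $t',t''$ lying in $T$. The third estimate gives

$$0\le(a+\tau)_y(s)-(a+\tau)_y(t)\le\beta(-1+2\eta)<0,$$

a contradiction. ∎

**3.3. Theorem.** *In each of the situations* (R1)–(R3),

$$c_M=\infty,\qquad c_W=\max\{1,\,N+2-l-m\}.$$

*Moreover, let $S$ be a countable union of compact sets of pairs $(B,b)$. Then a residual set of pairs $(B_0,b_0)$ has the property that $(B+B_0,b+b_0,P)\notin LM\setminus LP$ for all $(B,b)\in S$, all $l$ and all $P$.*

Proof. Let $\sigma\in LW\setminus LP$ have a plain constraint map $a$, and apply Proposition 1.3. A zero of $g$ minimizes both $g=a_{(x,1)}$ and $h=a_{(q,0)}$. The vectors $(x,1)$ and $(q,0)$ are independent, so the zero set $A$ of $g$ lies in $T_0$. It is compact and discrete, hence finite.

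For $y$ near $x$, the function $b-\langle B,y\rangle$ is positive outside fixed small neighbourhoods of the points of $A$. On each neighbourhood it is least at the point of $A$. In (R1) this holds because the neighbourhood is a single point, and in (R3) because the inward derivatives are positive. Thus $Z(\sigma)$ coincides with a polyhedron near $x$. If $\sigma$ were in $LM$, we could take $x$ minimal, and it would be properly minimal.

So no problem with a plain constraint map lies in $LM\setminus LP$. Lemma 3.2 now gives the last assertion and $c_M=\infty$.

Next, let $\sigma\in LW\setminus LM$ and take $q$ from Proposition 1.3. Subtracting $\varepsilon q$ from $B$ and from all $p_i$ produces a problem outside $LW$. Hence $c_W\ge1$.

Suppose $c=N+2-l-m\ge2$. Let $\pi(\sigma)=(P,B|_{T_0})\in V=(R^N)^{l+m}$. Let $\Sigma\subset V$ be the closed set on which the $m$ vectors $B(t)$, together with some $l-1$ objectives, are linearly dependent. It is given by $N$ equations with $l+m-2$ parameters, so it is $c$-thin.

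The map $\pi$ has a continuous linear right inverse. By smoothing and Lemma 1.5, any $k$-family with $k<c$ can therefore be approximated by one that misses $\pi^{-1}(\Sigma)$. A further small translation keeps this property and makes all constraint maps plain. The resulting family misses $LW\setminus LP$, since relation (1) would have all $t_\nu\in T_0$. Hence $c_W\ge c$.

For the upper bound, use Proposition 2.2 with a contact system of kind (a) or (b), taking $r=\min\{l-1,N\}$ and $J=j=\min\{m,N-r\}$. ∎

For example, if $T$ is a compact metric space, $S$ may consist of all Lipschitz pairs. A single arbitrarily small continuous perturbation then moves all Lipschitz problems off $LM\setminus LP$ at once.

## 4. Relations between the solvability sets for smooth data

Now let $2\le\kappa\le\infty$. By a partition of unity in the parameters, every $k$-family can be approximated by a smooth map into a finite-dimensional space $V$ of smooth triples. Embed $T$ in a Euclidean space and enlarge $V$ by all polynomial triples of a sufficiently high degree. Then $P$ and the $3$-jets of $(B,b)$ at any $N+1$ distinct points can be prescribed independently within $V$.

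By Lemma 1.5, a gap has codimension at least $c$ if its intersection with every such $V$ is $c$-thin. We sort the problems in a gap by the finitely many possible pairs $(I,j)$ of Proposition 1.3.

**4.1. Lemma.** *Let $T$ be a closed $d$-manifold, and fix $I$ and $j$.*

1) *The corresponding part of $V\cap(LW\setminus LP)$ is $(N+2-l-jD)$-thin, and also $(1+\delta_j^+)$-thin.*

2) *The corresponding part of $V\cap(LM\setminus LP)$ is $(1+l-r+\delta_j^+)$-thin.*

3) *Within the latter part, consider the problems for which $g$ has a zero other than $t_1,\dots,t_j$, or has a singular Hessian at some $t_\nu$. They form a $(2+l-r+\delta_{j+1}^+)$-thin set.*

Proof. Relation (1) consists of $N$ independent equations on $\sigma$. Its parameters are the $t_\nu$ and the multipliers normalized to sum one, $jD+r-1$ in all. The excess is $N+1-r-jD\ge N+2-l-jD$.

Add the unit vector $q$, which brings $N-1$ parameters. By (2), $h$ and $dh$ vanish at the $t_\nu$, and $\langle p_i,q\rangle=0$ for $i\in I$. These are $jD+r$ independent equations on the components of the data along $q$. They imply the component of (1) along $q$ and are independent of its other $N-1$ components. The excess of the enlarged system is

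$$(jD+r+N-1)-(jD+r-1+N-1)=1.$$

We may also add the projection $x'$ of $x$ onto $q^\perp$, which brings $N-1$ parameters. The function $b-\langle B,x'\rangle=g-\langle x,q\rangle h$ vanishes with its differential at the $t_\nu$. This gives $jD$ more equations, independent of the others because they involve $b$. We make this addition only when $jD>N-1$. The excess becomes $1+\delta_j^+$, which proves 1).

In $LM\setminus LP$ we have the $l-r$ further equations $\langle p_i,q\rangle=0$ for $i\notin I$. This proves 2).

For 3), an additional zero brings $d$ parameters and $D$ equations on each of $h$ and $g$. Suppose instead that the Hessian of $g$ at $t_\nu$ annihilates a unit vector $\xi$, in some chart. Since $0\le h\le g$, both $f=g$ and $f=h$ satisfy

$$\nabla^2f(t_\nu)\,\xi=0,\qquad\partial_\xi^3f(t_\nu)=0.$$

This brings $d-1$ parameters and again $D$ new independent equations on each function. In either case the equations on $h$ raise the excess by at least one, and the optional step with $x'$ now supplies $(j+1)D$ equations. ∎

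We can now show that the upper bounds of Section 2 are exact.

**4.2. Theorem.** *Let $T$ be a closed smooth manifold of dimension $d\ge1$, and let $2\le\kappa\le\infty$. Then*

$$c_W=1+\min_{j\ge0}(\delta_j^-+\delta_j^+),$$

*and, for $N\ge3$,*

$$c_M=2+(l-N+1)_++\min_{j\ge1}(2\delta_j^-+\delta_j^+).$$

Proof. *The value of $c_W$.* At most one of $\delta_j^-,\delta_j^+$ is nonzero, so part 1) of Lemma 4.1 gives the lower bound.

For the upper bound, use contact systems of kind (c), for which $J=jD$. If $jD\le N-1$, take $r=\min\{l-1,N-jD\}$. Proposition 2.2 gives $c_W\le1+\delta_j^-$. This settles $N=1$, with $j=0$. For $N\ge2$, only the least $j$ with $jD\ge N$ remains to be considered. It satisfies $j\le N-1$, and $r=1$ gives $c_W\le1+\delta_j^+$.

*The upper bound for $c_M$.* Put

$$\Psi(j)=2+(l-N+1)_++2\delta_j^-+\delta_j^+,$$

and let $j^*$ be the least $j\ge1$ with $\delta_j^-=0$. The function $\Psi$ is nondecreasing from $j^*$ on, so it suffices to treat $1\le j\le j^*$. Take $r=\min\{l-1,N-2\}$.

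If $l\le N-1$, then $j^*\le N-l$, because $(N-l)D\ge N-l+1$. If $l\ge N$, then $j^*=1$. In both cases $r+j\le N-1$ and $r+j\le r-1+jD$, so part 2) of Proposition 2.2 applies. Here $N-n=1+\delta_j^-$, and the resulting bound is $\Psi(j)$.

*The lower bound for $c_M$.* We show that each part of $V\cap(LM\setminus LP)$ is $\Psi(i)$-thin for some $i\ge1$.

Case $j\ge j^*$. Since $r+j\le N-1$, we have $r\le\min\{l-1,N-2\}$. Hence $l-r\ge1+(l-N+1)_+$, and part 2) of Lemma 4.1 gives excess at least $\Psi(j)$.

Case $j\le j^*-2$. Here $(j+1)D\le(j^*-1)D\le N-l$. Part 1) of the lemma gives excess at least $D+2$. Also $l<N$ and $j^*D\le N-l+D$, so $\Psi(j^*)=2+\delta^+_{j^*}\le D+2$.

Case $j=j^*-1$. We have $l-r\ge(l-N+1)_+$, so the problems covered by part 3) of the lemma form a $\Psi(j^*)$-thin set. For the remaining problems, the zeros of $g$ are exactly $t_1,\dots,t_j$, and all are nondegenerate. Since $g$ has a zero, $j\ge1$.

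Pick $i_0\notin I$. We claim that $p_{i_0}$ lies in the span of the other objectives, the $B(t_\nu)$, and the first derivatives of $B$ at the $t_\nu$. If not, some $u$ is orthogonal to all these vectors and has $\langle p_{i_0},u\rangle<0$. Near $t_\nu$ we have $\langle B,u\rangle=O(|t-t_\nu|^2)$ and $g\ge c|t-t_\nu|^2$ with $c>0$. So $x+\varepsilon u$ is feasible for small $\varepsilon>0$, which contradicts the minimality of $x$.

By (1), the vector $B(t_1)$ can be dropped from the spanning list. The claim therefore gives $N$ equations with $l-2+jD$ new parameters. They are independent of (1), in which $p_{i_0}$ does not occur. Together with (1) they have excess at least

$$2(N+2-l-jD)=2+2\delta_j^-=\Psi(j),$$

where we used $1\le j<j^*$. ∎

On a cube, vertices and edges supply contact systems of every weight, and the dependence on $d$ disappears.

**4.3. Theorem.** *Let $T=[0,1]^d$ with $d\ge1$, and let $2\le\kappa\le\infty$. Then $c_W=1$, and $c_M=2+(l-N+1)_+$ for $N\ge3$.*

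Proof. Systems of kind (d) exist for every weight $J$, with $j=\lceil J/2\rceil$. Proposition 2.2 with $r=1$ and $J=N-1$ gives $c_W\le1$. For $c_M$, take $r=\min\{l-1,N-2\}$ and $J=N-r\ge2$. Then $r+j\le r+J-1=n=N-1$, so $c_M\le l-r+1=2+(l-N+1)_+$.

For the lower bounds, repeat the count of Lemma 4.1 without $x'$. Let each $t_\nu$ range over an open face, and take derivatives along that face. A face of dimension $d_\nu$ contributes $d_\nu+1$ parameters, including $\lambda_\nu$, and $d_\nu+1$ equations on $h$. The excess is again $1$ for $LW\setminus LP$, and $1+l-r$ for $LM\setminus LP$.

Consider the latter set. If $j\ge1$, then $r\le\min\{l-1,N-2\}$. If $j=0$, then $r\le\min\{l-1,N-1\}$, and a zero of $g$ raises the excess by one. In both cases the excess is at least $2+(l-N+1)_+$. ∎
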